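# The Dimension of the Injected Noise Sets the Error Floor on Perturbed Polyak-Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise injection approximately minimizes a smooth Polyak-Łojasiewicz function that is hidden under a perturbation of size $e_0$. Its theory uses Gaussian noise in all $d$ coordinates, while implementations often use sparse, layer-wise, low-rank or tabulated noise.

We determine the worst-case cost of such savings. We define the noise dimension of an algorithm through a Gaussian width, and show that the best error attainable with noise dimension $k$ and $N$ queries is of order $\kappa e_0 d/\sqrt{k\log N}$, unless the starting point or plain gradient descent already has a better guarantee. This holds for condition numbers $\kappa\ge720$, for $N$ above a polynomial threshold, and for $32\log N\le k\le d/1024$. The lower bound covers every algorithm with $b$ random bits, with $k$ of order $b+\log N$. For these algorithms it is tight when $b\gtrsim\kappa\log^2(\kappa d)$.

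## 1. Introduction

Evaluating gradients at randomly perturbed points can remove shallow local minima. Mishchenko and Stich [15] studied this effect for objectives $f=\hat f+\omega$, where $\hat f$ is smooth and Polyak-Łojasiewicz (PL) with condition number $\kappa$, and $|\omega|\le e_0$. They state an error floor that grows as $d^{4/3}$ for SGD with Gaussian noise, and they treat the choice of the Gaussian distribution as a matter of convenience. Cheaper distributions are common in practice. One can perturb a single layer [16], use low-rank perturbations [6], or draw from a short list of seeds [19].

We ask how far the floor can be lowered with a given kind of noise. The answer depends on one parameter, the *noise dimension* $k$. In the range given in the abstract, the optimal error with $N$ queries is of order

$$\frac{\kappa e_0\,d}{\sqrt{k\log N}},$$

provided that the initial gap and the allowed slope of $\omega$ are large enough for noise to be useful. Our main result is the lower bound, Theorem 7. It allows any noise magnitudes, stepsizes and momentum, and it allows the use of function values.

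Gaussian noise in all coordinates reaches the error $\mathcal O(\kappa e_0\sqrt d)$. The lower bound shows that, with $\mathrm{poly}(d)$ queries, this accuracy requires noise dimension $\Omega(d/\log d)$. In particular, it requires $\Omega(d/\log d)$ random bits from any algorithm. For rank-one noise on a square weight matrix, the optimal floor is $\kappa e_0d^{3/4}$ up to logarithms.

**Related Work.** Noise injection on structured non-convex functions is analyzed in [15, 23]. The finite-difference estimates in [2] give the floor $\mathcal O(\kappa e_0d)$ without randomness.

Lower bounds under bounded perturbations are known for convex functions [20, 22], for second-order stationary points [9], and for highly smooth functions [13]. The closest work is [17]. For smooth strongly convex functions and moderate $\kappa$, it identifies the scale $e_0\sqrt{\kappa d}$ up to a logarithm. These works allow unlimited randomness, and their basic device is a random direction hidden independently of the algorithm. That device cannot detect a shortage of randomness: against a fixed distribution of instances, some fixed seed does as well as a random one. Our instances are fitted to the algorithm's noise.

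Separations between deterministic and randomized methods are known for the query complexity of finding stationary points [10, 11, 18]. We know of no earlier quantitative trade-off between the amount of randomness and the error floor. Our tools are classical: the Gaussian width [7], McShane's extension [14], Lasry–Lions regularization [12], and the reuse of random bits by shifting and rounding [8, 21].

## 2. Problem and assumptions

We minimize $f=\hat f+\omega$ over $\mathbb R^d$, $d\ge2$, starting from the origin. The decomposition is unknown, and the positive parameters below are known. The assumptions are those of [15], except that we bound the initial gap and take $\omega$ continuously differentiable.

**Assumption 1** *The function $\hat f$ is $L$-smooth, that is, $\nabla\hat f$ is $L$-Lipschitz.*

**Assumption 2** *The error $\operatorname{err}(x)=\hat f(x)-\hat f_{\inf}$ satisfies $\operatorname{err}(0)\le\Delta$ and $\frac12\|\nabla\hat f(x)\|^2\ge\mu\operatorname{err}(x)$ for all $x$. We write $\kappa=L/\mu\ge1$.*

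**Assumption 3** *The function $\omega$ is $C^1$, with $|\omega(x)|\le e_0$ and $\|\nabla\omega(x)\|\le e_1$ for all $x$.*

An *$N$-query algorithm* asks for $f$ and $\nabla f$ at points $z_1,\dots,z_N$ and outputs $z_{N+1}$. Each point is a measurable function of a random seed and the earlier answers. The algorithm *uses $b$ random bits* if its seed is uniform on $\{0,1\}^b$. Throughout, $N\ge3$ and $\log$ is the natural logarithm. Our bounds are stated in terms of

$$\mathcal E(k,N)\overset{\rm def}=\min\left\{\Delta,\ \frac{e_1^2}{\mu},\ \frac{\kappa e_0d}{\sqrt{k\log N}}\right\}.\tag{1}$$

## 3. General theory for low-dimensional noise

We measure noise by the set of points that an algorithm may visit when the landscape gives it no guidance. For $P\subseteq\mathbb R^d$, let

$$w(P)=\mathbb E_{g\sim\mathcal N(0,\mathbf I)}\left[\sup_{p\ne q\in P}\frac{\langle g,p-q\rangle}{\|p-q\|}\right],$$

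with $w(P)=0$ for a single point. Always $w(P)^2\le d$, and rescaling $P$ does not change $w(P)$.

**Definition 1** *The null run of an algorithm is its run on $f\equiv0$. The algorithm has noise dimension at most $k$ if there is a closed set $P\ni0$ with $w(P)^2\le k$ that almost surely contains the points $z_1,\dots,z_{N+1}$ of the null run.*

Consider noise injection, $x_{t+1}=x_t-\gamma_t\nabla f(x_t+\zeta_tu_t)$, with fresh noise $u_t$ from a set $U$. Its iterate never moves during the null run. We can therefore take for $P$ the closure of the set of multiples of elements of $U$, whatever the rules for $\gamma_t$ and $\zeta_t$. The same holds with momentum, with Adam-type scaling, and with two-point differences in place of gradients. Noise that accumulates in the iterates is different: it counts through the set that the accumulated sum can reach.

We use two standard concentration inequalities.

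**Proposition 2 (Chapter 5 in [4])**

*(a) If $F$ is $\lambda$-Lipschitz and $g\sim\mathcal N(0,\mathbf I)$, then $X=F(g)-\mathbb E[F(g)]$ satisfies $\mathbb E[e^{\theta X}]\le e^{\theta^2\lambda^2/2}$ for all $\theta$. Hence $\Pr(|X|\ge t)\le2e^{-t^2/(2\lambda^2)}$.*

*(b) Let $F:\{\pm1\}^r\to\mathbb R$ satisfy $\sum_i(F(s)-F(s^{(i)}))^2\le V$ for all $s$, where $s^{(i)}$ is $s$ with its $i$-th sign flipped. For uniform $s$, we have $\Pr(|F(s)-\mathbb E[F(s)]|>t)\le2e^{-t^2/(2V)}$.*

**Lemma 3** *A union $P$ of $M$ affine subspaces of dimension at most $r$ has $w(P)^2\le4r+2+8\log M$. The set of $m\times m$ matrices of rank at most $\rho$ has $w(P)^2\le8\rho m$.*

**Proof** In the first case, the differences $p-q$ lie in $M^2$ linear subspaces of dimension at most $2r+1$. The norm of the projection of $g$ on each of them is $1$-Lipschitz and has mean at most $\sqrt{2r+1}$. Proposition 2(a) and the usual bound on a maximum of sub-Gaussian variables give $w(P)\le\sqrt{2r+1}+2\sqrt{\log M}$. In the second case, the differences have rank at most $2\rho$, so $w(P)\le\sqrt{2\rho}\,\mathbb E\|g\|_{\rm op}\le2\sqrt{2\rho m}$. ■

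Taking $r=0$ and using $N\ge3$, we get

$$|P|\le2^{b+1}N\quad\Longrightarrow\quad w(P)^2\le6b+16\log N.\tag{2}$$

Thus *every* $N$-query algorithm with $b$ random bits has noise dimension at most $6b+16\log N$.

## 4. Lower bound for low-dimensional noise

### 4.1. Hiding a slope from the noise

We construct a smooth function $h$ whose slope is at least $\frac12$ everywhere, but which almost vanishes along the null run. The perturbation $\omega$ will then erase what is left of $h$ at the queries.

For a continuous function $F$ with $F(z)\ge-\mathrm{const}\cdot(1+\|z\|)$, the Lasry–Lions regularization $SF$ is defined by

$$A(y)=\min_z\left[F(z)+\tfrac14\|y-z\|^2\right],\qquad SF(x)=\max_y\left[A(y)-\tfrac12\|x-y\|^2\right].\tag{3}$$

It commutes with adding constants. The following properties are essentially from [12], and we prove them in Appendix A.

**Lemma 4** *The function $SF$ is $1$-smooth, $A\le SF\le F$, and $\nabla SF(x)=y-x$, where $y$ is the unique maximizer in (3). If $F$ and $G$ are $\lambda$-Lipschitz, then so is $SF$, and*

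$$|SF(x)-SG(x)|\le\sup_{\|z-x\|\le3\lambda}|F(z)-G(z)|.\tag{4}$$

The next lemma is the main step. We take a random linear function and subtract a smooth function of small slope that imitates it on $P$. This leaves a residual of size $\mathcal O(k/d)$ on $P$, which would only give the floor $\kappa e_0d/k$. We do better by making the residual an odd function of the random direction, with a small Lipschitz constant. It then concentrates around zero at each query.

**Lemma 5** *Let $1\le k\le d/1024$, $\tau=4\sqrt{k/d}$ and $\eta=450\sqrt{k\log N}/d$. Let $P\ni0$ be closed with $w(P)^2\le k$, and let $z_0,\dots,z_{N+1}$ be random points within distance $\tau$ of $P$. There are a non-random $1$-smooth function $h$ and a unit vector $n$ such that*

$$\|\nabla h(x)\|\le\tfrac32,\qquad\langle\nabla h(x),n\rangle\ge\tfrac12\qquad\text{for all }x,\tag{5}$$

*and $\Pr(\max_i|h(z_i)|<\eta)\ge9/10$.*

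**Proof** Draw $v\sim\mathcal N(0,\mathbf I/d)$ independently of the $z_i$, and consider the symmetric set

$$K=\{v:\ |\langle v,p-q\rangle|\le\tau\|p-q\|\ \text{ for all }p,q\in P\}.$$

Markov's inequality gives $\Pr(v\notin K)\le1/4$. Since $\|v\|^2$ has mean $1$ and variance $2/d$, Chebyshev's inequality gives $\Pr(\|v\|\notin[\frac34,\frac54])\le11/d\le1/4$. Hence $K'=\{v\in K:\frac34\le\|v\|\le\frac54\}$ has probability at least $1/2$.

For $v\in K$, define

$$m_v(x)=\inf_{p\in P}\left[\langle v,p\rangle+2\tau\|x-p\|\right],\qquad h_v(x)=\langle v,x\rangle-\tfrac12\left(Sm_v(x)-Sm_{-v}(x)\right).$$

The function $m_v$ is finite, because $\langle v,p\rangle\ge-\tau\|p\|$ on $P$, and it is $2\tau$-Lipschitz. By Lemma 4, $h_v$ is $1$-smooth and $\|\nabla h_v-v\|\le2\tau\le1/4$. So (5) holds with $n=v/\|v\|$ for every $v\in K'$. Moreover, $h_{-v}=-h_v$.

Next we bound the dependence on $v$. Fix $x$ and $p_0\in P$ with $\|x-p_0\|\le\tau$, and put $\tilde m_v=m_v-\langle v,p_0\rangle$. Then

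$$h_v(x)=\langle v,x-p_0\rangle-\tfrac12\left(S\tilde m_v(x)-S\tilde m_{-v}(x)\right).\tag{6}$$

Let $\|z-x\|\le6\tau$, so that $\|z-p_0\|\le7\tau$. In the infimum defining $\tilde m_v(z)$, the point $p_0$ gives a value of at most $14\tau^2$, while any $p\in P$ gives

$$\langle v,p-p_0\rangle+2\tau\|z-p\|\ge\tau\|p-p_0\|-14\tau^2.$$

For every $v\in K$, the infimum can therefore be restricted to $\|p-p_0\|\le28\tau$. It follows that $|\tilde m_v(z)-\tilde m_{v'}(z)|\le28\tau\|v-v'\|$ for $v,v'\in K$. By (4) with $\lambda=2\tau$ and by (6), the map $v\mapsto h_v(x)$ is $29\tau$-Lipschitz on $K$.

Extend this map to $\mathbb R^d$ with the same Lipschitz constant [14], and take the odd part of the extension. The result still equals $h_v(x)$ on $K$, and it has mean zero. Proposition 2(a) yields

$$\Pr\left(v\in K,\ |h_v(x)|\ge\eta\right)\le2\exp\left(-\frac{d\eta^2}{2(29\tau)^2}\right)\le2N^{-7.5}.$$

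By independence and a union bound, the event that $v\in K$ and $\max_i|h_v(z_i)|\ge\eta$ has probability at most $2(N+2)N^{-7.5}\le1/20$. Its conditional probability given $v\in K'$ is at most $1/10$. Some fixed $v\in K'$ thus has the required property. ■

We now turn $h$ into a function that is smooth and PL on all of $\mathbb R^d$. The proof is in Appendix B.

**Lemma 6** *Let $h$ be $1$-smooth and satisfy (5), and let $R\ge1$. There is a $5$-smooth function $\Phi\ge0$ such that $\Phi=0$ where $h\le-2R$, $\Phi=h+\frac32R$ where $|h|\le R$, and $\|\nabla\Phi\|^2\ge\Phi/(72R)$ everywhere.*

### 4.2. The error floor

**Theorem 7** *Let $\kappa\ge720$ and $\log N\le k\le d/1024$. For every $N$-query algorithm of noise dimension at most $k$, there is an objective $f=\hat f+\omega$ satisfying Assumptions 1–3 on which, with probability at least $9/10$,*

$$\min\left\{\operatorname{err}(z_{N+1}),\ f(z_{N+1})-f_{\inf}\right\}\ge10^{-6}\,\mathcal E(k,N).$$

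**Proof** Take $\eta$ from Lemma 5, and note that $\eta<1/2$. Set

$$R=\frac{\kappa}{720},\qquad\alpha=\min\left\{\frac{\Delta}{2R},\frac{2e_1^2}{L},\frac{e_0}{2\eta}\right\},\qquad D=\sqrt{\frac{5\alpha}{L}}.$$

Let $P$ be as in Definition 1. Apply Lemma 5 to the set $P/D$, with $z_0=0$ and with the points of the null run divided by $D$. Let $h$ be the resulting function, and take $\Phi$ from Lemma 6. Choose a compactly supported $C^1$ function $\chi$ with $\chi(t)=t$ for $|t|\le\eta$, $|\chi|\le2\eta$ and $|\chi'|\le1$. Define

$$\hat f(x)=\alpha\left(\Phi(x/D)-\tfrac32R\right),\qquad\omega(x)=-\alpha\chi(h(x/D)).$$

By (5), $h$ is unbounded below. Hence $\hat f_{\inf}=-\frac32\alpha R$ and $f_{\inf}\le-\frac32\alpha R$. The smoothness constant of $\hat f$ is $5\alpha/D^2=L$, and its PL constant is $\alpha/(144RD^2)=\mu$. Also, $|\omega|\le2\alpha\eta\le e_0$ and $\|\nabla\omega\|^2\le\frac{9}{20}\alpha L\le e_1^2$.

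Consider the open set $Z=\{x:|h(x/D)|<\eta\}$. On $Z$ we have $f=0$ and $\alpha R\le\operatorname{err}\le2\alpha R$. With probability at least $9/10$, the set $Z$ contains the origin and the whole null run. In particular $0\in Z$, so $\operatorname{err}(0)\le\Delta$ and Assumptions 1–3 hold.

On this event, induction over the queries shows that the run on $f$ coincides with the null run. Its output lies in $Z$, so both gaps are at least

$$\alpha R=\min\left\{\frac\Delta2,\ \frac{e_1^2}{360\mu},\ \frac{\kappa e_0d}{648000\sqrt{k\log N}}\right\}.\qquad■$$

**Remark 8** *Since $f$ vanishes near every query, higher derivatives would not help. The null run also need not lie exactly in $P$, because Lemma 5 allows a distance of $D\tau$. When $\alpha=e_0/(2\eta)$, this tolerates arbitrary additional noise of norm up to $\frac14\sqrt{e_0/L}\,(k/\log N)^{1/4}$.*

## 5. Convergence with low-dimensional noise

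### 5.1. SGD with block noise injection

A block version of the method of [15] already has the right dependence on the noise dimension, up to logarithms. Split the coordinates into $M=\lceil d/r\rceil$ blocks of size at most $r$, where $1\le r\le d$. We write $\nabla_B$ for the gradient with the coordinates outside block $B$ set to zero.

**Algorithm 1** SGD with block noise injection

> **Input:** $x_0=0$, stepsize $\gamma>0$, noise coefficient $\zeta>0$
>
> **for** $t=0,1,2,\dots$ **do**
>
> &emsp;Sample $\xi_t$, a uniform block $B$, and a standard Gaussian vector $u_t$ supported on $B$
>
> &emsp;$x_{t+1}=x_t-\gamma M\,\nabla_Bf(x_t+\zeta u_t;\xi_t)$
>
> **end for**

**Theorem 9** *Let Assumptions 1–3 hold, and let $\nabla f(x;\xi)$ be unbiased with variance at most $\sigma^2$. Put $\zeta^2=e_0/(L\sqrt r)$ and $W=\sigma^2+3e_1^2+3Le_0\sqrt r$. For every $0<\varepsilon\le\Delta$, there is a stepsize for which Algorithm 1 satisfies*

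$$\mathbb E[\operatorname{err}(x_T)]\le\varepsilon+\frac{8\kappa e_0d}{\sqrt r}\qquad\text{after}\qquad T=\mathcal O\left(\left(M\kappa+\frac{M^2\kappa W}{\mu\varepsilon}\right)\log\frac{2\Delta}\varepsilon\right)\text{ iterations.}$$

The proof is in Appendix C. For $r=d$, this is the method of [15], with floor $8\kappa e_0\sqrt d$.

Lemma 3 and Theorems 7 and 9 give the following optimal floors for noise injection, up to factors logarithmic in $d$ and $N$. Here we assume that Theorem 7 applies, that the last term of (1) is the smallest, and that $N$ covers the iteration count of Theorem 9 with $\varepsilon=\kappa e_0$. In the last row, each block consists of $\rho$ rows of the matrix.

| Noise | Noise dimension | Error floor |
|---|---|---|
| $r$ nonzero coordinates | $\mathcal O(r\log d)$ | $\kappa e_0\,d/\sqrt r$ |
| one of $M$ equal layers | $\mathcal O(d/M+\log M)$ | $\kappa e_0\sqrt{Md}$ |
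| rank $\rho$ on a $\sqrt d\times\sqrt d$ matrix | $\mathcal O(\rho\sqrt d)$ | $\kappa e_0\,d^{3/4}/\sqrt\rho$ |

### 5.2. Matching the lower bound up to constants

With function values, the factor $\sqrt{\log N}$ can be gained as well. Let $\Lambda=d\kappa\log(3+\Delta/e_0+\mu\Delta/e_1^2)$.

**Theorem 10** *There is an absolute constant $C$ such that the following holds under Assumptions 1–3 whenever $N\ge\Lambda^C$.*

*(a) If $32\log N\le k\le d$, some $N$-query algorithm of noise dimension at most $k$ has error at most $C\mathcal E(k,N)$ with probability at least $9/10$.*

*(b) Let $b+\log N\le d$, and suppose that $b\le\log N$ or $b\ge C\kappa\log^2(\kappa d)$. Then some $N$-query algorithm with $b$ random bits in total has error at most $C\mathcal E(b+\log N,N)$ with probability at least $9/10$.*

The proof is in Appendix D. Together with Theorem 7 and (2), it gives the trade-off.

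**Corollary 11** *Let $\kappa\ge720$ and $N\ge\Lambda^C$. The smallest error that an $N$-query algorithm can guarantee with probability $9/10$ under Assumptions 1–3 is*

- *$\Theta(\mathcal E(k,N))$ with noise dimension at most $k$, if $32\log N\le k\le d/1024$;*
- *$\Omega(\mathcal E(b+\log N,N))$ with $b$ random bits, if $6b+16\log N\le d/1024$. This order is attained if, in addition, $b\le\log N$ or $b\ge C\kappa\log^2(\kappa d)$.*

## 6. Discussion and Conclusion

On perturbed PL functions, the choice of the injected noise affects the accuracy that can be reached. In the range of Corollary 11, and while the last term of (1) is the smallest, the floor depends on the noise and the budget only through the product $k\log N$. Halving the noise dimension therefore has the same effect on this expression as replacing $N$ by $\sqrt N$.

These are worst-case statements, and the hard objective depends on the noise distribution. We have not optimized the constants. The lower bound stops at $k=d/1024$, so it does not cover full-dimensional noise.

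One regime remains open. If the *total* number of random bits satisfies $\log N\ll b\ll\kappa\log^2(\kappa d)$, our lower bound holds but we do not match it in general. Our method spends a few fresh bits at every step, so that its position does not reveal its seed. We do not know whether this is necessary.

## Appendix A. Proof of Lemma 4

**Proof** The function $A(y)-\frac14\|y\|^2$ is a finite-valued infimum of affine functions, so it is concave and continuous. Thus $\Psi(y)=\frac12\|y\|^2-A(y)$ is $\frac12$-strongly convex, and $SF(x)=\Psi^*(x)-\frac12\|x\|^2$, where $\Psi^*$ is the convex conjugate. The maximizer $y=\nabla\Psi^*(x)$ is unique, and $\nabla SF(x)=y-x$.

For two points $x,x'$ with maximizers $y,y'$, strong convexity gives $\langle y-y',x-x'\rangle\ge\frac12\|y-y'\|^2$. Expanding the square, we obtain $\|(y-x)-(y'-x')\|^2\le\|x-x'\|^2$, so $SF$ is $1$-smooth. Taking $y=x$ in (3) gives $SF\ge A$, and taking $z=x$ gives $SF\le F$.

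Now let $F$ be $\lambda$-Lipschitz. Up to additive constants, $A$ is an infimum of translates of $F$, and $SF$ is a supremum of translates of $A$. Both are therefore $\lambda$-Lipschitz. A minimizer in (3) has $\|y-z\|\le2\lambda$, since otherwise moving $z$ slightly towards $y$ would lower the value. Likewise, the maximizer has $\|x-y\|\le\lambda$. We may impose both constraints in (3), for $F$ and for $G$, and (4) follows. ■

## Appendix B. Proof of Lemma 6

**Proof** Let $a=\max\{h-R,0\}$, $F=a^2/2$ and $Q=SF$, with $A$ as in (3). We first show that

$$\frac{a^2}{11}\le Q\le\frac{a^2}2,\qquad\langle\nabla Q,n\rangle\ge\sqrt{Q/11}.\tag{7}$$

Since $a(y)\le a(z)+\frac32\|y-z\|$, the Cauchy–Schwarz inequality gives $a(y)^2\le11\left(F(z)+\frac14\|y-z\|^2\right)$. So $A\ge a^2/11$, and the first part of (7) follows from Lemma 4.

For the second part, fix $x$ and its maximizer $y$. For $t>0$, let $z$ be a minimizer in the definition of $A(y+tn)$. Stationarity gives $\frac12(y+tn-z)=a(z)\nabla h(z)$, and hence

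$$A(y+tn)=\tfrac12a(z)^2+a(z)^2\|\nabla h(z)\|^2\le\tfrac{11}4a(z)^2.$$

Using the same $z$ as a candidate for $A(y)$, we get

$$A(y+tn)-A(y)\ge t\,a(z)\langle\nabla h(z),n\rangle-\frac{t^2}4\overset{(5)}\ge t\sqrt{A(y+tn)/11}-\frac{t^2}4.$$

By the maximality of $y$, the left side is at most $t\langle y-x,n\rangle+t^2/2$. Dividing by $t$ and letting $t\to0$ gives $\langle\nabla Q(x),n\rangle\ge\sqrt{A(y)/11}$. Since $A(y)\ge Q(x)$, this proves (7).

Now define

$$\phi(t)=\begin{cases}0,&t\le-2R,\\(t+2R)^2/(2R),&-2R\le t\le-R,\\t+\frac32R,&t\ge-R,\end{cases}\qquad\Phi=\phi(h)+\frac QR.$$

By (7), $Q$ vanishes where $h\le R$, so $\Phi$ takes the stated values. We have $0\le\phi'\le1$, and $\phi'$ is $(1/R)$-Lipschitz. Hence $\nabla\Phi$ is Lipschitz with constant $1+\frac9{4R}+\frac1R\le5$.

It remains to check the PL inequality. By (5) and (7),

$$\|\nabla\Phi\|\ge\langle\nabla\Phi,n\rangle\ge\frac12\phi'(h)+\frac1R\sqrt{Q/11}.$$

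Where $h\le-R$, we have $\phi'(h)^2=2\Phi/R$, so $\|\nabla\Phi\|^2\ge\Phi/(2R)$. Where $h\ge-R$, we have $\phi'(h)=1$ and $\phi(h)\le\frac52R+a\le3R+\frac{a^2}{2R}$. There,

$$\Phi\overset{(7)}\le3R+\frac{13Q}{2R}\le72R\left(\frac14+\frac Q{11R^2}\right)\le72R\|\nabla\Phi\|^2.\qquad■$$

## Appendix C. Proof of Theorem 9

**Proof** We follow the descent argument of [15], with the dimension-free bound on the smoothed perturbation that is also used in [9]. Condition on $x_t=x$, and write $g=M\nabla_Bf(x+\zeta u;\xi)$.

For a fixed block, Gaussian integration by parts gives $\mathbb E[\nabla_B\omega(x+\zeta u)]=\mathbb E[\omega(x+\zeta u)u]/\zeta$. The inner product of this vector with any unit vector is at most $e_0/\zeta$. By smoothness, $\mathbb E\|\nabla_B\hat f(x+\zeta u)-\nabla_B\hat f(x)\|^2\le L^2\zeta^2r$. Summing over the $M\le2d/r$ blocks,

$$\|\mathbb E[g]-\nabla\hat f(x)\|^2\le M\left(L\zeta\sqrt r+\frac{e_0}\zeta\right)^2\le\frac{8Le_0d}{\sqrt r}\overset{\rm def}=\beta,\qquad\mathbb E\|g\|^2\le3M\|\nabla\hat f(x)\|^2+M^2W.$$

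For $\gamma\le1/(6ML)$, Assumptions 1 and 2 now imply

$$\begin{aligned}\mathbb E[\operatorname{err}(x-\gamma g)]&\le\operatorname{err}(x)-\frac\gamma2\|\nabla\hat f(x)\|^2+\frac{\gamma\beta}2+\frac{L\gamma^2}2\mathbb E\|g\|^2\\&\le\left(1-\frac{\gamma\mu}2\right)\operatorname{err}(x)+\frac{\gamma\beta}2+\frac{L\gamma^2M^2W}2.\end{aligned}$$

Unrolling gives $\mathbb E[\operatorname{err}(x_T)]\le e^{-\gamma\mu T/2}\Delta+\beta/\mu+\gamma\kappa M^2W$. It remains to take $\gamma=\min\left\{\frac1{6ML},\frac\varepsilon{2\kappa M^2W}\right\}$ and $T=\left\lceil\frac2{\gamma\mu}\log\frac{2\Delta}\varepsilon\right\rceil$. ■

## Appendix D. Proof of Theorem 10

All methods below take steps $x_{t+1}=x_t-g_t/L$. By Assumptions 1 and 2,

$$\operatorname{err}(x_{t+1})\le\left(1-\frac1\kappa\right)\operatorname{err}(x_t)+\frac1{2L}\|g_t-\nabla\hat f(x_t)\|^2.\tag{8}$$

Let $T=\lceil\Lambda/d\rceil$, so that $e^{-T/\kappa}\Delta\le\min\{e_0,e_1^2/\mu\}$. Returning the origin gives error at most $\Delta$. Taking $T$ steps with $g_t=\nabla f(x_t)$ gives error at most $2e_1^2/\mu$. Both methods are deterministic and have noise dimension zero, so it remains to attain the last term of (1).

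Let $\ell$ be the largest power of two with $2^\ell\le\sqrt N$. Then $2^\ell\ge N^{1/4}$ and $\frac14\log N\le\ell\le\log N$. For $C$ large enough, also $\ell\ge\max\{2,\log d\}$.

**Lemma 12** *Let $r$ be a power of two with $\ell\le r\le d$, and let $E_r^2=6000Le_0d/\sqrt{r\ell}$. There is an estimator $G(x,s)$, indexed by $s\in\{\pm1\}^r$, such that for every $x$ and uniform $s$,*

$$\mathbb E_s\|G(x,s)-\nabla\hat f(x)\|^2\le E_r^2.$$

*If $r=\ell$, the bound holds for every $s$ without the expectation. The estimator uses at most $4d^8\sqrt N$ values of $f$, at offsets from $x$ that depend only on $s$. It vanishes when $f\equiv0$.*

**Proof** The construction combines randomized Hadamard transforms [1], the fourth moment method [3], and the enumeration of logarithmically many signs, as in the approximation of a ball by a polytope [5].

Let $\mathcal W$ be a multiset of $r^4$ vectors in $\{\pm1\}^r$ such that a uniform element has unbiased, $4$-wise independent coordinates. One obtains it by applying a nontrivial additive character to the values of the polynomials of degree at most $3$ over $\mathbb F_r$. For uniform $a\in\mathcal W$, the variable $X=\langle a,y\rangle$ has $\mathbb E[X^2]=\|y\|^2$ and $\mathbb E[X^4]\le3\|y\|^4$. By Hölder's inequality,

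$$\mathbb E_a|\langle a,y\rangle|\ge\|y\|/\sqrt3.\tag{9}$$

Let $H$ be an orthogonal $r\times r$ matrix with entries $\pm1/\sqrt r$. Split $\{1,\dots,r\}$ into $\ell$ equal groups, and let $\mathcal C$ consist of the $2^\ell$ sign vectors that are constant on each group. With $\circ$ denoting the entrywise product, put

$$U(s)=\{a\circ H(a'\circ c\circ s):\ a,a'\in\mathcal W,\ c\in\mathcal C\}.$$

We claim that, for every $s$ and every $z\in\mathbb R^r$,

$$\max_{u\in U(s)}\langle u,z\rangle\ge\frac{\sqrt\ell}3\|z\|.\tag{10}$$

Apply (9) to each coordinate of $y=H^\top(a\circ z)$. This shows that some $a$ gives $\|y\|_1\ge\sqrt{r/3}\,\|z\|$. For this $a$, the maximum of $\langle u,z\rangle$ over $c$ is $\sum_I|\langle a',(s\circ y)_I\rangle|$, where $I$ runs over the groups. By (9), its mean over $a'$ is at least $\sum_I\|y_I\|/\sqrt3\ge\sqrt{\ell/(3r)}\,\|y\|_1$. This proves (10).

Split the $d$ coordinates into at most $2d/r$ blocks of size $r$. If necessary, pad the last block with dummy coordinates on which $f$ does not depend, and discard them at the end. Set $\zeta^2=e_0/(19L\sqrt{r\ell})$. On each block $B$, let $G_B(x,s)$ be the least-norm solution of

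$$\min_{g\in\mathbb R^B}\ \max_{u\in U(s)}\left|\zeta\langle g,u\rangle-\tfrac12\left(f(x+\zeta u)-f(x-\zeta u)\right)\right|.$$

In total, this takes at most $(2d/r)\cdot2r^82^\ell\le4d^8\sqrt N$ values.

For $u\in\mathbb R^B$, define the remainder

$$\psi(u)=\tfrac12\left(\hat f(x+\zeta u)-\hat f(x-\zeta u)\right)-\zeta\langle\nabla\hat f(x),u\rangle.$$

The candidate $g=\nabla_B\hat f(x)$ has objective value at most $e_0+\max_u|\psi(u)|$, and hence so does $G_B$. By the triangle inequality and (10),

$$\|G_B(x,s)-\nabla_B\hat f(x)\|\le\frac6{\zeta\sqrt\ell}\left(e_0+\max_{u\in U(s)}|\psi(u)|\right).\tag{11}$$

The function $\psi$ is odd and $L\zeta^2$-smooth, and $\nabla\psi(0)=0$. For fixed $a,a',c$, we have $u=Os$ with an orthogonal matrix $O$. So $F(s)=\psi(Os)$ has mean zero, and

$$|F(s)-F(s^{(i)})|\le2|\partial_iF(s)|+2L\zeta^2,\qquad\|\nabla F(s)\|\le L\zeta^2\sqrt r.$$

Proposition 2(b) therefore applies with $V=16L^2\zeta^4r$. Integrating the union bound over the $r^82^\ell$ triples, and using $\log r\le\ell$, we get

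$$\mathbb E_s\max_{u\in U(s)}\psi(u)^2\le2V\left(1+\log(2r^82^\ell)\right)\le22V\ell\le e_0^2.$$

If $r=\ell$, then $|\psi(u)|\le L\zeta^2r/2\le e_0$ holds for every $s$. By (11), each block contributes a mean squared error of at most $144e_0^2/(\zeta^2\ell)=2736Le_0\sqrt{r/\ell}$. Summing over the blocks proves the lemma. ■

**Proof [Proof of Theorem 10(a)]** Let $r$ be the largest power of two with $r\le k/12$. Then $r\ge k/24\ge\ell$. Take $T$ steps with $g_t=G(x_t,s_t)$, where the $s_t$ are independent and uniform. For $C$ large enough, this takes at most $N$ queries. By (8),

$$\mathbb E[\operatorname{err}(x_T)]\le e_0+\frac{E_r^2}{2\mu}\le\frac{E_r^2}\mu=\mathcal O\left(\frac{\kappa e_0d}{\sqrt{k\log N}}\right),$$

and Markov's inequality gives the claimed probability.

During the null run the iterate stays at the origin, so all possible queries and outputs lie in a set of at most $1+2^rN$ points. By (2), the noise dimension is at most $6r+16\log N\le k$. ■

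**Proof [Proof of Theorem 10(b)]** First take $T$ steps with the estimator for $r=\ell$ and a fixed $s$. This uses no randomness and reaches an error of at most $E_\ell^2/\mu$. That suffices when $b\le4\log N$.

Otherwise, let $r$ be the largest power of two with $r\le b/4$. Then $r\ge\ell$ and $r\ge b/8$. Write $E=E_r$, and note that the current error is at most $dE^2/\mu$. We take $T'=\lceil\kappa\log d\rceil$ further steps and reuse one seed in all of them, by the shifting and rounding technique of Saks and Zhou [21] (see also [8]).

Let $J$ be the smallest power of two with $J\ge40dT'$, and let $q=20dT'J^2$. For $C$ large enough, $q\le N^{1/4}\le2^r$. Evaluating a random affine function over $\mathbb F_{2^r}$ at $q$ distinct points gives pairwise independent uniform vectors $s_1,\dots,s_q\in\{\pm1\}^r$ from $2r$ random bits. Put

$$\tilde g(x)=\frac1q\sum_{j=1}^qG(x,s_j),\qquad\bar g(x)=\mathbb E_s[G(x,s)].$$

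For each fixed $x$, Lemma 12 gives $\|\bar g(x)-\nabla\hat f(x)\|\le E$ and $\mathbb E\|\tilde g(x)-\bar g(x)\|^2\le E^2/q$.

Let $\nu=E/\sqrt d$. At step $t$, draw a fresh scalar $\theta_t$ uniformly from $\{0,1/J,\dots,(J-1)/J\}$, and use

$$g_t=\nu\left\lfloor\tilde g(x_t)/\nu+\theta_t\right\rfloor,$$

where the shift and the rounding act on each coordinate.

Compare this run with the ideal run $\bar x_t$, which uses the same shifts but has $\bar g$ in place of $\tilde g$. Shifting and rounding move each coordinate by at most $\nu$, so every gradient error in the ideal run is at most $2E$. By (8), the ideal run ends with an error of at most

$$e^{-T'/\kappa}\frac{dE^2}\mu+\frac{2E^2}\mu\le\frac{3E^2}\mu=\mathcal O\left(\frac{\kappa e_0d}{\sqrt{(b+\log N)\log N}}\right).$$

The point $\bar x_t$ depends only on the earlier shifts, so it is independent of $\theta_t$ and of the $s_j$. The two runs can first separate at step $t$ only if one of the following events occurs:

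- $\|\tilde g(\bar x_t)-\bar g(\bar x_t)\|\ge\nu/J$, which has probability at most $dJ^2/q$;
- some coordinate of $\bar g(\bar x_t)/\nu+\theta_t$ is at distance less than $1/J$ from an integer, which has probability at most $2d/J$.

Summing over the $T'$ steps, the runs agree with probability at least $9/10$.

The method uses $2r+T'\log_2J\le b/2+\mathcal O(\kappa\log^2(\kappa d))$ random bits and at most $4(T+T'q)d^8\sqrt N$ queries. For $C$ large enough, these are at most $b$ and $N$, respectively. ■
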